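\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\U}{\mathcal U}

\begin{document}

\title[Convergence of the Shooting-Arnoldi iteration]{Rank thresholds for the convergence of the Shooting-Arnoldi iteration in inverse heat source problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A heat source can be recovered from final time data by a shooting iteration. On a grid with $N$ points in each of $d$ directions, Arjmand and Ashyraliyev replace the matrix exponential in this iteration by an Arnoldi approximation of rank $k=O(N)$. We ask whether the iteration still has a limit when the Krylov basis is generated by the current iterate, with exact arithmetic and an exact data term. For the Laplacian with $d\geq2$ and $4\leq k=O(N)$, we prove that on fine grids it has no limit for almost every initial guess. This holds for all smooth data that excite sufficiently many eigenvalues, including the original test problem. For $d\geq3$, almost every constant diagonal conductivity, and data with spectral coefficients of size $e^{-\beta\lambda^\gamma}$, $0<\gamma<1$, we find a sharp convergence threshold $k\sim\sqrt{\beta\rho^{1+\gamma}}$ among ranks $k\geq N$. Here $\rho\asymp N^2$ is the norm of the matrix in the exponent. Smoother data thus require a larger rank. For the Laplacian with $d\geq3$, the rank beyond which the iteration converges for all data is asymptotic to $e\rho$. A rearrangement of the iteration converges for every rank.
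\end{abstract}

\maketitle

\section{Introduction}

Inverse source problems for parabolic equations arise when a source has to be identified from temperature measurements, or designed to produce a prescribed temperature; see \cite{POV} for the general theory. A model problem on $K=(0,1)^d$ is to find $\{p,u\}$, with $p$ independent of time, such that
\begin{equation}\label{eq:inverse}
u'(t)+Au(t)=f(t)+p,\quad 0<t<T,\qquad u(0)=0,\quad u(T)=\varphi,
\end{equation}
where $A=-\nabla\cdot(a\nabla)$ carries homogeneous Dirichlet conditions. The function $v=u-A^{-1}p$ solves $v'+Av=f$ with the non-local condition $v(0)=v(T)-\varphi$. Let $A_h$ be the centered difference approximation of $A$ with step $h=1/N$, and put
\begin{equation}\label{eq:data}
B=TA_h,\qquad \rho=\|B\|,\qquad g=\int_0^Te^{-(T-s)A_h}f_h(s)\,ds-\varphi_h .
\end{equation}
The discrete initial value is $v_*=(I-e^{-B})^{-1}g$, and the discrete source is $-A_hv_*$. The shooting method computes $v_*$ by iterating the contraction $\alpha\mapsto e^{-B}\alpha+g$.

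Arjmand and Ashyraliyev \cite[Section 4.1]{AA} proposed a hybrid method, in which the exponential is replaced by an Arnoldi approximation of rank $k$:
\begin{equation}\label{eq:iter}
\alpha_{n+1}=\Phi(\alpha_n)+g,\qquad \Phi(v)=Qe^{-H}Q^*v,\qquad H=Q^*BQ .
\end{equation}
Their analysis uses the estimate of Hochbruck and Lubich \cite{HL}, by which $k=O(\sqrt\rho)=O(N)$ gives any fixed accuracy in every dimension. The starting vector of the Arnoldi process is not specified in \cite{AA}. The estimate of \cite{HL} requires it to be the vector on which the exponential acts, and a library routine for $e^{-B}v$ makes the same choice. We therefore let $Q=Q(v)$ be an orthonormal basis of $\operatorname{span}\{v,Bv,\dots,B^{k-1}v\}$. The integral in \eqref{eq:data} is also approximated in \cite{AA}. It is needed only once and vanishes for $f=0$, and we take it to be exact.

The map $\Phi$ is nonlinear. Error estimates show that the iterates approach a ball around $v_*$ whose radius is proportional to the Arnoldi error. They do not show that the iterates converge, or that a stopping test on $\alpha_{n+1}-\alpha_n$ with a smaller tolerance is ever met. Our aim is to determine the rank needed for convergence. The results are as follows.
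\begin{enumerate}
\item \emph{A rank $O(N)$ is too small} (Theorem \ref{thm:linear}). Let $a=I$, $d\geq2$ and $4\leq k\leq c_0N$. Suppose that the data are smooth and excite more eigenvalues than a one-dimensional problem has, and that the Krylov space of $g$ has full dimension $k$. Then for large $N$ every fixed point is unstable, and \eqref{eq:iter} has no limit for almost every $\alpha_0$.
\item \emph{The critical rank increases with the smoothness of the data} (Theorem \ref{thm:sharp}). Let $d\geq3$ and let $a$ be constant and diagonal, outside a null set. If the spectral coefficients of $g$ have size $e^{-\beta\lambda^\gamma}$ with $0<\gamma<1$, then among ranks $k\geq N$ convergence sets in at $k\sim\sqrt{\beta\rho^{1+\gamma}}$. For the analytic rate $\gamma=1/2$ this is of order $N^{3/2}$.
\item \emph{Convergence for all data requires a rank of order $N^2$} (Theorem \ref{thm:all}). For $a=I$ and $d\geq3$, the rank beyond which \eqref{eq:iter} always converges is asymptotic to $e\rho\sim4edTN^2$.
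\end{enumerate}

The accuracy of $\Phi$ is a classical subject \cite{DK,Saad,HL}, and rational approximations for \eqref{eq:inverse} are studied in \cite{BEG}. Our question concerns the derivative of $\Phi$. The closest earlier work is that of Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga \cite{GTTT}, who computed and bounded the Jacobian of a conjugate gradient iterate with respect to the right-hand side. Formula \eqref{eq:J} below is the counterpart of their result for the exponential. The instability of conjugate gradients for ill-posed problems was studied in \cite{ELP}. Adjoint recurrences for differentiating the Arnoldi process are given in \cite{KMRH}, and derivatives with respect to the matrix are approximated in \cite{KO,SBL}. The dynamics of a different nonlinear Krylov map, the one in Forsythe's conjecture, are the subject of \cite{CST}. We know of no earlier convergence threshold for \eqref{eq:iter}. The main new tools are Lemmas \ref{lem:smooth} and \ref{lem:key}. They show that every fixed point is as smooth as the data, and that at a smooth vector the Arnoldi polynomial is large at high frequencies unless the Arnoldi error is very small.

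Section \ref{sec:prelim} collects notation and basic estimates. In Section \ref{sec:stab} we compute the Jacobian and study the fixed points. Section \ref{sec:main} contains the three main results. In Section \ref{sec:test} we treat the test problem of \cite{AA} and describe two convergent variants of the method.

\section{Preliminaries}\label{sec:prelim}

In this section and the next, $B$ is any real symmetric positive definite matrix and $g\neq0$ is any vector. Grid functions are written in coordinates that are orthonormal for the inner product $h^d\sum_iv_iw_i$.

\begin{itemize}
\item The distinct eigenvalues of $B$ are $\lambda_1<\lambda_2<\cdots$, the largest one is $\rho$, and $\Pi_\lambda$ is the orthogonal projection on the eigenspace of $\lambda$. We put $\kappa=1-e^{-\lambda_1}$.
\item The \emph{support} of $v$ is the set of eigenvalues with $\Pi_\lambda v\neq0$, and $\nu(v)$ is its cardinality. If $\nu(v)\leq k$, the Krylov space is invariant and $\Phi(v)=e^{-B}v$. We put $\U=\{v:\nu(v)\geq k\}$ and $E(v)=\|\Phi(v)-e^{-B}v\|$.
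\item For $v\in\U$, the eigenvalues $\theta_1<\dots<\theta_k$ of $H$ are simple and lie in the convex hull of the support of $v$. We put $\chi(z)=\prod_j(\theta_j-z)$, and $q$ is the polynomial of degree less than $k$ that interpolates $e^{-z}$ at the $\theta_j$. Both depend on $v$.
\item The Lebesgue measure of $Z$ is $|Z|$. The letters $c,C$ denote positive constants that do not depend on $N$, $k$ or the fixed point under consideration.
\end{itemize}

For $v\in\U$ and a polynomial $s$ we have the standard identities \cite{DK,Saad}
\begin{equation}\label{eq:exact}
s(B)v=Qs(H)Q^*v\quad(\deg s<k),\qquad Q^*s(B)v=s(H)Q^*v\quad(\deg s\leq k).
\end{equation}
Hence $\Phi(v)=q(B)v$ and $Q^*\chi(B)v=0$. In particular, $\chi$ minimizes $\|s(B)v\|$ among polynomials of degree $k$ with leading coefficient $\pm1$. By the Hermite--Genocchi formula,
\begin{equation}\label{eq:r}
e^{-z}-q(z)=\chi(z)r(z),\qquad r(z)=\int e^{-t_0z-t_1\theta_1-\dots-t_k\theta_k}\,dt,
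\end{equation}
where the integral is over the simplex $t_j\geq0$, $\sum t_j=1$, with total mass $1/k!$. We shall use four properties.

\begin{itemize}
\item[P1.] The function $r$ is positive and decreasing, and
\[
\frac{e^{-\theta_k}}{k!}\leq r(\theta_1)\leq r(\lambda_1)\leq\frac{e^{-\lambda_1}}{k!},\qquad e^{-\theta_1}r(0)\leq r(\theta_1)\leq(1+\rho)r(\rho).
\]
\item[P2.] For $X>0$ and $m\geq1$, some polynomial of degree less than $m$ approximates $e^{-z}$ on $[0,X]$ within $2e^{-m^2/(X+m)}$. For $X\geq1$ and $n\geq0$, the coefficients in $e^{-X\sin^2\phi}=\sum_{n\in\mathbb Z}c_ne^{2in\phi}$ satisfy $c_n\geq\frac15X^{-1/2}e^{-n(n+1)/X}$.
\item[P3.] The map $\Phi$ is continuous everywhere and real analytic on $\U$. Moreover,
\[
\|\Phi(v)\|\leq(1-\kappa)\|v\|,\qquad E(v)\leq\varepsilon_k\|v\|,\qquad\varepsilon_k:=4e^{-k^2/(\rho+k)}.
\]
\item[P4.] The fixed points of \eqref{eq:iter} form a nonempty compact set, and every orbit satisfies $\limsup_n\|\alpha_n-v_*\|\leq\varepsilon_k\kappa^{-2}\|g\|$.
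\end{itemize}

\noindent{\bf Proof of P1.} Only the last inequality is not immediate from \eqref{eq:r}. Fix $t_2,\dots,t_k$, and hence $\sigma=t_0+t_1\leq1$. The inequality follows from $\int_0^\sigma e^{-t_0y}dt_0\geq\sigma/(1+\sigma y)$ with $y=\rho-\theta_1$.

\smallskip
\noindent{\bf Proof of P2.} We have $c_n=e^{-X/2}I_{|n|}(X/2)>0$, with $I_n$ the modified Bessel function, and $\sum_nc_ne^{nt}=\exp(\frac X2(\cosh t-1))$. Use $\cosh t-1\leq t^2/(2-t)$ at $t=2m/(X+m)$. This gives $\sum_{n\geq m}c_n\leq e^{-m^2/(X+m)}$, and the terms with $|n|<m$ form the required polynomial in $z=X\sin^2\phi$. For the lower bound we use the inequality \cite{Amos}
\[
\frac{I_{n+1}(y)}{I_n(y)}\geq\frac{y}{n+1+\sqrt{y^2+(n+1)^2}}\geq e^{-(n+1)/y},\qquad y>0,
\]
together with $c_0=\frac2\pi\int_0^{\pi/2}e^{-X\sin^2\phi}d\phi\geq\frac{2}{\pi e}X^{-1/2}$.

\smallskip
\noindent{\bf Proof of P3.} The first bound holds because $H\geq\lambda_1I$. The second follows from \eqref{eq:exact} and P2 with $X=\rho$. On $\U$ the Gram--Schmidt process makes $Q$ analytic. If $v\notin\U$, choose a monic $s$ of degree $k$ with $s(B)v=0$. By \eqref{eq:r} and the minimality of $\chi$, we have $E(w)\leq\|s(B)w\|/k!$ for every $w$. This tends to zero as $w\to v$.

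\smallskip
\noindent{\bf Proof of P4.} The ball of radius $\|g\|/\kappa$ about the origin is mapped into itself and contains all fixed points, so Brouwer's theorem applies. Also $\limsup\|\alpha_n\|\leq\|g\|/\kappa$ and $\|\alpha_{n+1}-v_*\|\leq(1-\kappa)\|\alpha_n-v_*\|+\varepsilon_k\|\alpha_n\|$.

\section{Stability of the fixed points}\label{sec:stab}

\subsection{The Jacobian of the Arnoldi approximation}

\begin{thm}\label{thm:J}
At $v\in\U$ the Jacobian of $\Phi$ is
\begin{equation}\label{eq:J}
J(v)=q(B)+2R\,\chi(B),\qquad R=Q\,r(H)\,Q^*.
\end{equation}
If $\nu(v)=k$, then $J(v)=q(B)$. In general,
\begin{equation}\label{eq:Jbound}
\|J(v)-e^{-B}\|\leq\min\Big\{2e^{-\lambda_1}\frac{\rho^k}{k!},\ (3+2\rho)\|e^{-B}-q(B)\|\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Let a dot denote the derivative with respect to $v$ in a direction $w$. For a fixed polynomial $s$ of degree less than $k$, differentiation of $\langle\chi(B)v,s(B)v\rangle=0$ gives
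\[
\langle\dot\chi(B)v+2\chi(B)w,\,s(B)v\rangle=0.
\]
Thus $Q^*\dot\chi(B)v=-2Q^*\chi(B)w$. Differentiation of \eqref{eq:r} at fixed $z$ gives $\dot q=-\dot\chi r-\chi\dot r$, so $\dot q(H)=-r(H)\dot\chi(H)$. Both $\dot q$ and $\dot\chi$ have degree less than $k$. By \eqref{eq:exact},
\[
\dot q(B)v=-Qr(H)\dot\chi(H)Q^*v=-Qr(H)Q^*\dot\chi(B)v=2R\chi(B)w .
\]
Since $J(v)w=q(B)w+\dot q(B)v$, this proves \eqref{eq:J}. If $\nu(v)=k$, then $\chi(B)Q=Q\chi(H)=0$, so $R\chi(B)=0$.

Next, $e^{-B}-J(v)=(r(B)-2R)\chi(B)$. The matrices $r(B)$ and $2R$ are positive semidefinite with norm at most $2e^{-\lambda_1}/k!$, so their difference has at most this norm. Together with $\|\chi(B)\|\leq\rho^k$, this gives the first bound. The second follows from $\|R\|=r(\theta_1)\leq(1+\rho)r(\rho)$ and $r(\rho)\|\chi(B)\|\leq\|e^{-B}-q(B)\|$.
\end{proof}

The matrix $J(v)$ need not be normal, so a large norm does not imply instability. The next lemma produces large eigenvalues.

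\begin{lem}\label{lem:spec}
Let $v\in\U$.
\begin{itemize}
\item[(a)] If $\lambda$ is a multiple eigenvalue of $B$, then $q(\lambda)$ is an eigenvalue of $J(v)$.
\item[(b)] If $J(v)$ has spectral radius at most one, then $|q(\lambda)|>1$ for at most $2k$ eigenvalues $\lambda$ of $B$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The eigenspace contains a vector $w\neq0$ orthogonal to $v$. Then $Q^*w=0$ and $J(v)w=q(\lambda)w$.

(b) The kernel of $\chi(B)$ is invariant under $J=J(v)$, and $q(\lambda)=e^{-\lambda}$ at the corresponding eigenvalues. After compressing to its orthogonal complement, we may assume that $\chi(B)$ is invertible. The compression of $R$ is still symmetric and of rank at most $k$. For real $t$ with $|t|>1$, the matrix
\[
S(t)=(J-tI)\chi(B)^{-1}=(q(B)-tI)\chi(B)^{-1}+2R
\]
is symmetric and invertible. Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $\chi(B)$. By continuity and the behavior as $|t|\to\infty$, the matrix $S(t)$ has $n_-$ negative eigenvalues for $t<-1$, and $n_+$ negative eigenvalues for $t>1$.

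By \eqref{eq:r}, $\chi(\lambda)$ has the sign of $e^{-\lambda}-q(\lambda)$. For $t<-1$, the quotient $(q(\lambda)-t)/\chi(\lambda)$ is therefore negative on two disjoint sets of eigenvalues: where $\chi(\lambda)<0$, and where $q(\lambda)<t$. Adding $2R$ removes at most $k$ negative eigenvalues, so the second set has at most $k$ elements. For $t>1$ the same argument applies to the sets where $\chi(\lambda)>0$ and where $q(\lambda)>t$. Let $t\to-1$ and $t\to1$, respectively.
\end{proof}

\subsection{Smoothness and its consequences}

Neither of the next two lemmas assumes that the Arnoldi approximation is accurate.

\begin{lem}\label{lem:smooth}
Let $\nu(g)\geq k$, and let $v$ be a fixed point of \eqref{eq:iter}. Then $v\in\U$, and
\begin{equation}\label{eq:smooth}
\|B^{j/2}v\|\leq\kappa^{-1}\|B^{j/2}g\|\quad(j=0,\dots,k),\qquad
\theta_1\leq\frac{\langle Bg,g\rangle}{\kappa^2\|g\|^2}.
\end{equation}
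If $\|\Pi_\lambda g\|>2E(v)$, then
\begin{equation}\label{eq:point}
|e^{-\lambda}-q(\lambda)|\leq2E(v)/\|\Pi_\lambda g\| .
\end{equation}
\end{lem}

\begin{proof}
The vector $g=v-\Phi(v)$ lies in the Krylov space of $v$, so $\nu(v)\geq\nu(g)\geq k$. With $y=Q^*v$ we have $g=Q(I-e^{-H})y$, and hence $\|g\|\leq\|v\|$. For $j\leq k$, \eqref{eq:exact} gives
\[
\langle B^jv,g\rangle=\langle H^jy,(I-e^{-H})y\rangle\geq\kappa\langle H^jy,y\rangle=\kappa\langle B^jv,v\rangle .
\]
The Cauchy--Schwarz inequality and $\theta_1\leq\langle Bv,v\rangle/\|v\|^2$ now yield \eqref{eq:smooth}. Finally, $\Pi_\lambda g=(1-q(\lambda))\Pi_\lambda v$. With $t=|e^{-\lambda}-q(\lambda)|$ we obtain $t\|\Pi_\lambda g\|\leq|1-q(\lambda)|E(v)\leq(1+t)E(v)$, which implies \eqref{eq:point}.
\end{proof}

We recall Boole's identity \cite{Loomis}. For $b_j>0$ and $t>0$, each of the two sets of real $z$ on which $\pm\sum_jb_j/(z-\theta_j)\geq t$ has measure $\sum_jb_j/t$. For real $b_j$ of arbitrary signs, separating the positive and negative ones gives
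\begin{equation}\label{eq:Boole}
\Big|\Big\{z\in\mathbb R:\Big|\sum_j\frac{b_j}{z-\theta_j}\Big|\geq t\Big\}\Big|\leq\frac4t\sum_j|b_j| .
\end{equation}

\begin{lem}\label{lem:key}
Let $v\in\U$, $M>0$ and $0<\Lambda<\rho$, and put $Z=\{z\in[\Lambda,\rho]:|q(z)|\leq M\}$. For every integer $0\leq l<k$,
\[
E(v)\,|Z|\leq4(M+1)\,e^{\theta_1}\rho(1+\rho)\,\Lambda^{-l}\|B^lv\| .
\]
\end{lem}

\begin{proof}
By \eqref{eq:exact} there are weights $w_j>0$ such that $\|s(B)v\|^2=\sum_jw_js(\theta_j)^2$ for all real $s$ of degree less than $k$. Put
\[
S=\sum_j\frac1{w_j\chi'(\theta_j)^2},\qquad s(z)=\sum_j\frac1{w_j\chi'(\theta_j)^2}\,\frac{\chi(z)}{z-\theta_j}.
\]
This $s$ has degree $k-1$, leading coefficient $\pm S$, and $\|s(B)v\|^2=S$. Comparing $\chi$ with $zs(z)/S$ gives $\|\chi(B)v\|\leq\rho S^{-1/2}$. Hence
\begin{equation}\label{eq:E}
E(v)=\|r(B)\chi(B)v\|\leq r(0)\rho S^{-1/2}.
\end{equation}
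On the other hand, $z^l/\chi(z)=\sum_jb_j/(z-\theta_j)$ with $b_j=\theta_j^l/\chi'(\theta_j)$. By the Cauchy--Schwarz inequality, $\sum_j|b_j|\leq S^{1/2}\|B^lv\|$. On $Z$, formula \eqref{eq:r} gives $|\chi(z)|\leq(M+1)/r(\rho)$. So \eqref{eq:Boole}, with $t=\Lambda^lr(\rho)/(M+1)$, shows that
\[
|Z|\leq\frac{4(M+1)S^{1/2}\|B^lv\|}{\Lambda^l\,r(\rho)} .
\]
Multiply by \eqref{eq:E} and use $r(0)\leq e^{\theta_1}(1+\rho)r(\rho)$ from P1.
\end{proof}

\subsection{From instability to non-convergence}

We call a fixed point $v\in\U$ \emph{unstable} if $J(v)$ has spectral radius greater than one. The following argument is familiar from the avoidance of saddle points in optimization \cite{Lee}. What has to be checked here is that $\Phi$ is nondegenerate.

\begin{lem}\label{lem:null}
If $\nu(g)\geq k$ and every fixed point is unstable, then the sequence \eqref{eq:iter} has no limit for almost every $\alpha_0$.
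\end{lem}

\begin{proof}
The matrix $B$ has more than $k$ distinct eigenvalues, since otherwise $\Phi=e^{-B}$ and $v_*$ is a stable fixed point. The complement of $\U$ is thus a finite union of subspaces of codimension at least two, and $\U$ is connected. Take a vector whose support consists of the $k$ largest eigenvalues. At this vector $J=q(B)$ and $q(\theta_j)>0$. For $z<\theta_1$, every term of the Newton form of $q(z)$ is positive. Hence $\det J\neq0$ at this vector and, by analyticity, almost everywhere. The map $G=\Phi+g$ is therefore a local diffeomorphism on an open set of full measure, so preimages of null sets under $G$ are null.

Let $v$ be a fixed point. Split the space into the $J(v)$-invariant subspaces $V_1\neq\{0\}$ and $V_2$ that belong to eigenvalues of modulus $>1$ and $\leq1$. There are norms on these subspaces, and numbers $\sigma_1>\sigma_2>1$, such that $|J(v)w|\geq\sigma_1|w|$ on $V_1$ and $|J(v)w|\leq\sigma_2|w|$ on $V_2$. Give the sum the maximum norm. Choose a closed ball about $v$ on which $G-J(v)$ has Lipschitz constant $\eta<(\sigma_1-\sigma_2)/2$.

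Suppose that two orbits stay in this ball and that their difference $w_1+w_2$ satisfies $|w_1|>|w_2|$. After one step this inequality still holds, and $|w_1|$ has grown by a factor of at least $\sigma_1-\eta>1$. This cannot continue inside the ball. So the closed set of points whose orbits stay in the ball meets each translate of $V_1$ at most once, and it is null by Fubini's theorem.

The interiors of finitely many such balls cover the fixed points. A convergent orbit tends to a fixed point, so it eventually enters one of the corresponding null sets. Its starting point lies in a countable union of preimages of null sets.
\end{proof}

\section{Rank thresholds}\label{sec:main}

For $a=\operatorname{diag}(a_1,\dots,a_d)$ constant, the eigenvectors of $A_h$ are the restrictions of $2^{d/2}\prod_j\sin(\pi n_jx_j)$ with $1\leq n_j<N$. The eigenvalues are
\begin{equation}\label{eq:eig}
a_1\mu_{n_1}+\dots+a_d\mu_{n_d},\qquad\mu_n=4N^2\sin^2\frac{\pi n}{2N}.
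\end{equation}
In particular $\rho\sim4TN^2\sum_ja_j$, and $\lambda_1$ has a positive limit. To pass from the eigenvalues to an interval, we use a variant of the classical norming argument based on Bernstein's inequality; compare \cite{EZ}.

\begin{lem}\label{lem:sample}
Let $P$ be a real polynomial of degree at most $D$, $D\geq1$, that is divisible by $(1-z/X)^j$, where $j\geq\eta D$ and $0<\eta\leq1$. Let $0<W\leq\sqrt X/2$, $0<\sigma\leq1$ and $m\geq33DW/(\eta\sqrt X)$. Let $\Sigma\subset[0,X]$ be finite. Suppose that every subinterval of $[0,\sqrt X]$ of length $W$ contains the square roots of $m$ points of $\Sigma$, at mutual distances at least $\sigma W$. Then
\[
\max_{[0,X]}|P|\leq2m\Big(\frac3{\eta\sigma}\Big)^m\max_\Sigma|P| .
\]
\end{lem}

\begin{proof}
Normalize so that $\max_{[0,X]}|P|=1$. The trigonometric polynomial $F(\phi)=P(X\sin^2\phi)$ satisfies $|F^{(i)}|\leq(2D)^i$ by Bernstein's inequality. Choose $\phi_*\in[0,\pi/2]$ with $|F(\phi_*)|=1$. Since $F$ has a zero of order at least $2j$ at $\pi/2$, Taylor's formula gives $1\leq(eD(\pi/2-\phi_*)/j)^{2j}$. Thus $\phi_*\leq\pi/2-\eta/e$.

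On $[0,\sqrt X\cos(\eta/e)]$, the derivative of $\omega\mapsto\arcsin(\omega/\sqrt X)$ lies between $X^{-1/2}$ and $3X^{-1/2}/\eta$. Take a subinterval of length $W$ that contains $\sqrt X\sin\phi_*$. It provides $m$ nodes $\phi_i$ with $X\sin^2\phi_i\in\Sigma$. They lie within $\ell=3W/(\eta\sqrt X)$ of $\phi_*$ and are at least $\eta\sigma\ell/3$ apart. Interpolate $F$ at these nodes by an algebraic polynomial. The remainder at $\phi_*$ is at most $(2D\ell)^m/m!\leq(2eD\ell/m)^m\leq1/2$. Each Lagrange basis polynomial has modulus at most $(3/(\eta\sigma))^m$ at $\phi_*$, and the claim follows.
\end{proof}

\subsection{Ranks proportional to $N$}

In this subsection $a=I$. We first locate multiple eigenvalues, using the usual greedy construction for sums of two squares.

\begin{lem}\label{lem:gap}
Let $d\geq2$. There are $y_0$ and $C_0$, depending only on $d$, such that for $y_0\leq y\leq N^2$ the interval $[y-C_0y^{1/4},y]$ contains an eigenvalue of $A_h$ with index $(n_1,n_2,1,\dots,1)$, where $n_1>n_2$ are odd. This eigenvalue is multiple. The same holds for $A$ and all $y\geq y_0$.
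\end{lem}

\begin{proof}
We have $\sqrt{\mu_{n+2}}-\sqrt{\mu_n}\leq2\pi$, and the largest $\mu_n$ with odd $n<N$ exceeds $N^2$. So for $\mu_1\leq t\leq N^2$ there is an odd $n$ with $0\leq t-\mu_n\leq4\pi\sqrt t$. Apply this to $t=y-(d-1)\mu_1$ to obtain $n_1$. Then apply it to $t-\mu_{n_1}+\mu_1=O(\sqrt y)$ to obtain $n_2$. For large $y$ we have $n_1>n_2$, and exchanging the two indices gives a second eigenvector. For $A$, replace $\mu_n$ by $\pi^2n^2$.
\end{proof}

Let $g_\infty=\int_0^Te^{-(T-s)A}f(s)\,ds-\varphi$. Let $\mathcal N(y)$ be the number of distinct eigenvalues of $A$ in $[0,y]$ whose eigenspaces are not orthogonal to $g_\infty$. In one dimension $\mathcal N(y)=O(\sqrt y)$ for all data. We assume that
\begin{equation}\label{eq:rich}
\limsup_{y\to\infty}\mathcal N(y)/\sqrt y=\infty .
\end{equation}
By Lemma \ref{lem:gap}, this holds for instance if no sine coefficient of $g_\infty$ with all indices odd vanishes, since then $\mathcal N(y)\geq cy^{3/4}$ for large $y$.

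\begin{thm}\label{thm:linear}
Let $a=I$ and $d\geq2$. Let $f$ and $\partial_tf$ be continuous on $[0,T]\times\overline K$, let $\varphi\in C^2(\overline K)$ vanish on $\partial K$, and assume \eqref{eq:rich}. Define $g$ by \eqref{eq:data}, with $f_h,\varphi_h$ the grid values. For all $c_0,M\geq1$ there is $N_0$ with the following property. If
\[
N\geq N_0,\qquad4\leq k\leq\min\{c_0N,\nu(g)\},
\]
then at every fixed point of \eqref{eq:iter} the Jacobian has a real eigenvalue of modulus greater than $M$. In particular, the iteration has no limit for almost every $\alpha_0$.
\end{thm}

\begin{proof}
The last statement follows from the first by Lemma \ref{lem:null}. Suppose that the first fails. By Lemma \ref{lem:spec}(a), there are then a sequence $N\to\infty$, admissible ranks $k$ and fixed points $v$ such that
\begin{equation}\label{eq:bounded}
|q(\lambda)|\leq M\quad\text{at every multiple eigenvalue $\lambda$ of $B$.}
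\end{equation}

{\bf Step 1: the data.} Identify functions and grid functions with their sequences of sine coefficients in $\ell^2(\mathbb N^d)$, extended by zero in the discrete case. For $w\in C(\overline K)$, the coefficients and the squared norm of $w_h$ are Riemann sums, so $w_h\to w$ in $\ell^2$. It follows that $e^{-tA_h}w_h\to e^{-tA}w$ for $t\geq0$. Also $A_h\varphi_h+(\Delta\varphi)_h\to0$ uniformly. Integration by parts gives
\[
A_hg=f_h(T)-e^{-TA_h}f_h(0)-\int_0^Te^{-(T-s)A_h}\partial_tf_h(s)\,ds-A_h\varphi_h .
\]
Hence $A_hg\to Ag_\infty$ and $g\to g_\infty\neq0$ in $\ell^2$. The diagonal operators $N^{-2}B$ are uniformly bounded, and each of their entries tends to zero. So $\|B^2g\|=o(N^2)$. As $k\geq4$, Lemma \ref{lem:smooth} gives
\[
\theta_1=O(1),\qquad\|B^2v\|=o(N^2).
\]

{\bf Step 2: the Arnoldi error tends to zero.} Put $X=TN^2$. The subset of $[X/2,X]$ on which $|q|>M$ consists of at most $2k$ intervals. By \eqref{eq:bounded} and Lemma \ref{lem:gap}, each has length $O(N^{1/2})$. For $\Lambda=X/2$, the set $Z$ of Lemma \ref{lem:key} therefore has measure at least $X/2-O(N^{3/2})$. That lemma with $l=2$ gives
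\[
E(v)\leq CN^{-2}\|B^2v\|\to0 .
\]

{\bf Step 3: a limit of the polynomials.} We apply Lemma \ref{lem:sample} to
\[
P(z)=q(z)(1-z/X)^N,\qquad D=\lfloor(c_0+1)N\rfloor,\qquad\eta=1/(c_0+1),
\]
with $\Sigma$ the set of multiple eigenvalues in $[0,X]$. Let $W$ be large, and consider an interval of length $W$ in $[0,\sqrt X]$. By Lemma \ref{lem:gap}, every subinterval of length $CW^{-1/2}$ of its upper half contains the square root of a point of $\Sigma$. Alternate subintervals give $m\geq cW^{3/2}$ such roots, at mutual distances at least $CW^{-1/2}$. Since $D/\sqrt X$ is bounded, we can fix $W$, $m$ and $\sigma$ independently of $N$ so that the lemma applies. Thus $|P|\leq C$ on $[0,X]$.

For complex $z=X\sin^2\phi$ we have $|\operatorname{Im}\phi|\leq|\sin\phi|=\sqrt{|z|/X}$. The growth bound for trigonometric polynomials gives
\begin{equation}\label{eq:growth}
|P(z)|\leq Ce^{2D|\operatorname{Im}\phi|}\leq Ce^{C\sqrt{|z|}},\qquad z\in\mathbb C .
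\end{equation}
Since $(1-z/X)^N\to1$ locally uniformly, a subsequence of the polynomials $q$ converges locally uniformly to an entire function $q_\infty$. This function is real on $\mathbb R$ and satisfies the last bound in \eqref{eq:growth}.

{\bf Step 4: counting zeros.} Consider an index $(n_1,\dots,n_d)$ at which the coefficient of $g_\infty$ is nonzero. The corresponding eigenvalue $\lambda$ of $B$ tends to $z_0=T\pi^2\sum_jn_j^2$, and $\|\Pi_\lambda g\|$ stays bounded below. By \eqref{eq:point} and Step 2, $q_\infty(z_0)=e^{-z_0}$. So $e^zq_\infty(z)-1$ has at least $\mathcal N(y)$ zeros in $[0,Ty]$. By Rolle's theorem, $q_\infty+q_\infty'$ has at least $\mathcal N(y)-1$ zeros there.

The function $q_\infty+q_\infty'$ is not identically zero, because otherwise $q_\infty(z)=e^{-z}$, which violates the growth bound. By Cauchy's estimate it is $O(e^{C\sqrt{|z|}})$. Jensen's formula then allows only $O(\sqrt y)$ zeros in $[0,Ty]$. This contradicts \eqref{eq:rich}.
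\end{proof}

\subsection{The threshold for given data}

We begin with a sufficient condition, valid for every symmetric positive definite $B$.

\begin{thm}\label{thm:suff}
Suppose that $\delta=\min_\lambda\|\Pi_\lambda g\|/\|g\|>0$ and
\[
\frac{k^2}{\rho+k}\geq\log\frac{72(1+\rho)}{\kappa^2\delta}.
\]
Then \eqref{eq:iter} has exactly one fixed point, and every orbit converges to it geometrically.
\end{thm}

\begin{proof}
We may assume $\nu(g)\geq k$, since otherwise $B$ has fewer than $k$ distinct eigenvalues and $\Phi=e^{-B}$. The hypothesis says that $\varepsilon_k\leq\kappa^2\delta/(18(1+\rho))$. By P4, every orbit eventually stays in the ball $\|v-v_*\|\leq\delta\|g\|/2$, and all fixed points lie in this ball. There we have $\|\Pi_\lambda v\|\geq\delta\|g\|/2$ for all $\lambda$, and $\|v\|\leq3\|g\|/(2\kappa)$. So the ball lies in $\U$, and
\[
|e^{-\lambda}-q(\lambda)|\leq\frac{E(v)}{\|\Pi_\lambda v\|}\leq\frac{3\varepsilon_k}{\kappa\delta}\leq\frac{\kappa}{6(1+\rho)} .
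\]
By \eqref{eq:Jbound}, $\|J(v)\|\leq1-\kappa/2$ on the ball. Both claims follow.
\end{proof}

For small $\delta$ and $k=o(\rho)$, the rank in Theorem \ref{thm:suff} is about $\sqrt{\rho\log(\rho/\delta)}$. It is governed by the \emph{smallest} spectral coefficient of the data. The next theorem shows that this dependence is correct, including the leading constant.

\begin{thm}\label{thm:sharp}
Let $d\geq3$. For almost every $(a_1,\dots,a_d)\in(0,\infty)^d$, the following holds with $a=\operatorname{diag}(a_1,\dots,a_d)$. Fix $\beta,C_1>0$ and $\gamma,\eta\in(0,1)$. Suppose that for each $N$ and each eigenvalue $\lambda$ of $B$,
\begin{equation}\label{eq:gevrey}
N^{-C_1}e^{-\beta\lambda^\gamma}\leq\|\Pi_\lambda g\|/\|g\|\leq N^{C_1}e^{-\beta\lambda^\gamma}.
\end{equation}
Put $k_*=\sqrt{\beta\rho^{1+\gamma}}$. Then, for all sufficiently large $N$:
\begin{itemize}
\item[(a)] if $k\geq(1+\eta)k_*$, the iteration converges to the same limit for every $\alpha_0$;
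\item[(b)] if $N\leq k\leq(1-\eta)k_*$, every fixed point is unstable, and the iteration has no limit for almost every $\alpha_0$.
\end{itemize}
\end{thm}

\begin{proof}
We have $\log(1/\delta)\leq\beta\rho^\gamma+O(\log N)$ and $k_*=o(\rho)$. Since $k^2/(\rho+k)$ increases with $k$, part (a) follows from Theorem \ref{thm:suff}. We turn to (b).

{\bf Step 1: the spectrum.} We need two facts for large $N$.
\begin{itemize}
\item[(i)] The eigenvalues of $A_h$ are simple and at least $N^{-2d-2}$ apart.
\item[(ii)] Every subinterval of $[0,\sqrt\rho]$ of length $W\geq C$ contains the square roots of at least $cW^d$ eigenvalues of $B$.
\end{itemize}
Note that $|\mu_n-\mu_{n'}|\geq4$ for $n\neq n'$. So for two given distinct indices, the coefficients $(a_j)$ in a bounded box for which the eigenvalues \eqref{eq:eig} are closer than $N^{-2d-2}$ form a set of measure $O(N^{-2d-2})$. There are at most $N^{2d}$ pairs. The Borel--Cantelli lemma gives (i) for almost every $(a_j)$.

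For (ii), regard $(T\sum_ja_j\mu_{n_j})^{1/2}$ as a function on the real cube $[1,N-1]^d$. Its Lipschitz constant is bounded independently of $N$, and its range is $[\sqrt{\lambda_1},\sqrt\rho]$. Choose a point at which it equals the midpoint of the interval. All integer points of the cube within distance $cW$ of this point give values in the interval. Since $W=O(N)$, their number is at least a constant times $W^d$.

{\bf Step 2: a stable fixed point has a small error.} By homogeneity we may take $\|g\|=1$. By decreasing $\eta$ we may assume $\vartheta=(1-\eta)^2\geq1/2$. Define $Y$ and $V$ by
\[
k^2=\vartheta\beta Y^{1+\gamma},\qquad V=\beta Y^\gamma,\qquad\text{so that}\quad k^2=\vartheta VY .
\]
Then $Y\leq\Lambda:=\sqrt\vartheta\,\rho$. Uniformly in the stated range of $k$,
\[
V\geq cN^\gamma,\qquad V=o(k),\qquad k=o(Y).
\]
In particular, fixed powers of $N$ are $e^{o(V)}$. Also $\nu(g)=(N-1)^d\geq k$.

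Suppose that a fixed point $v$ is not unstable. By (ii), the interval $[\Lambda,\rho]$ contains at least $cN^3>4k$ eigenvalues. By Lemma \ref{lem:spec}(b), more than $2k$ of them lie in $Z=\{z\in[\Lambda,\rho]:|q(z)|\leq1\}$. This set has at most $2k$ components, so one component contains two eigenvalues. By (i), $|Z|\geq TN^{-2d-2}$.

From \eqref{eq:gevrey} and \eqref{eq:smooth} we get $\theta_1=O((\log N)^{1/\gamma})=o(V)$. Let $l=\lceil\gamma V\rceil$, so that $2l\leq k$. With $t=(\lambda/Y)^\gamma$ we have
\[
(\lambda/Y)^{\gamma V}e^{-\beta\lambda^\gamma}=e^{V(\log t-t)}\leq e^{-V}.
\]
Therefore $\Lambda^{-l}\|B^lv\|\leq\kappa^{-1}Y^{-l}\|B^lg\|\leq N^Ce^{-V}$. Lemma \ref{lem:key} gives
\begin{equation}\label{eq:small}
E(v)\leq e^{-V+o(V)} .
\end{equation}

{\bf Step 3: a uniform bound.} Fix $\xi\in(0,1)$ with $\vartheta':=\vartheta(1+2\xi)^2/(1-\xi)<1$. Put
\[
X=(1-\xi)Y,\qquad j=\lceil\xi k\rceil,\qquad F(z)=(e^{-z}-q(z))(1-z/X)^j .
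\]
For an eigenvalue $\lambda=tY\leq X$, \eqref{eq:gevrey} and \eqref{eq:small} give $\|\Pi_\lambda g\|>2E(v)$. By \eqref{eq:point},
\[
|F(\lambda)|\leq\exp\big(-V+Vt^\gamma-jt+o(V)\big)\leq e^{-V+o(V)} .
\]
The last step uses $\max_{t\geq0}(t^\gamma-jt/V)\to0$, which holds because $j/V\to\infty$.

By P2, some polynomial $s$ of degree less than $2k$ approximates $e^{-z}$ on $[0,X]$ within $2e^{-4k^2/(X+2k)}\leq2e^{-2V}$. Apply Lemma \ref{lem:sample} to $P=(s-q)(1-z/X)^j$, with $D=3k$, with $\xi/3$ in place of $\eta$, and with $W=V^{1/3}$. The lemma requires $m=O(kW/\sqrt X)=O(V^{5/6})$ nodes in each interval, and (ii) provides $cW^d\geq cV$ of them. By (i) we can take $\sigma=N^{-C}$. The factor in the lemma is then $\exp(O(V^{5/6}\log N))=e^{o(V)}$. We conclude that
\begin{equation}\label{eq:upper}
\max_{[0,X]}|F|\leq e^{-V+o(V)} .
\end{equation}

{\bf Step 4: a lower bound.} Substitute $z=X\sin^2\phi$ and consider the coefficient of $e^{2i(k+j)\phi}$ in $F$. The polynomial $q(z)(1-z/X)^j$ has degree less than $k+j$ and contributes nothing. The factor $\cos^{2j}\phi$ has nonnegative Fourier coefficients with sum one. So the coefficient in question is a convex combination of the numbers $c_k,\dots,c_{k+2j}$ of P2. Hence
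\[
\max_{[0,X]}|F|\geq\tfrac15X^{-1/2}e^{-(k+2j+1)^2/X}=e^{-\vartheta'V+o(V)} .
\]
For large $N$ this contradicts \eqref{eq:upper}. Thus all fixed points are unstable, and Lemma \ref{lem:null} completes the proof.
\end{proof}

\begin{rmk}
If $\delta\geq N^{-C}$, then $k=O(N\sqrt{\log N})$ suffices in Theorem \ref{thm:suff}. This applies to any discretization with $\rho=O(N^2)$ and $\lambda_1\geq c$, including variable coefficients. A bound of this form on $\delta$ holds with probability tending to one after adding Gaussian white noise to $g$, with relative size any fixed negative power of $N$. Such a perturbation therefore lowers the rank in Theorem \ref{thm:sharp} from order $N^{1+\gamma}$ to $O(N\sqrt{\log N})$.
\end{rmk}

\subsection{The threshold for all data}

Let $k_{\rm all}$ be the least integer such that \eqref{eq:iter} converges for all $k\geq k_{\rm all}$, all vectors $g$ and all $\alpha_0$.

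\begin{thm}\label{thm:all}
Let $B$ be symmetric and positive definite.
\begin{itemize}
\item[(a)] If $2\rho^k/k!<e^{\lambda_1}-1$, then $\Phi$ is a contraction of the whole space.
\item[(b)] Let $k$ be even, let $B$ have more than $k$ distinct eigenvalues, and suppose that $e^{-\lambda_k}(\rho-\lambda_k)^k/k!>2(1+\rho)$. If $g$ has support $\{\lambda_1,\dots,\lambda_k\}$, then $v_*$ is the only fixed point, and the iteration has no limit for almost every $\alpha_0$.
\item[(c)] For $B=TA_h$ with $a=I$ and $d\geq3$, we have $k_{\rm all}\sim e\rho\sim4edTN^2$ as $N\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) If $\U$ is empty, then $\Phi=e^{-B}$. Otherwise its complement is a finite union of proper subspaces, and a segment with an endpoint in $\U$ meets this complement in finitely many points. By \eqref{eq:Jbound} and continuity, $\Phi$ has Lipschitz constant at most $e^{-\lambda_1}(1+2\rho^k/k!)<1$.

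(b) Let $v$ be a fixed point. By Lemma \ref{lem:smooth}, $v\in\U$. The largest point $\lambda$ of its support satisfies $\lambda\geq\theta_k$, and so $\chi(\lambda)\geq0$ because $k$ is even. Hence $q(\lambda)\leq e^{-\lambda}<1$ and $\Pi_\lambda g=(1-q(\lambda))\Pi_\lambda v\neq0$. Thus $\lambda\leq\lambda_k$ and $\nu(v)=k$. It follows that $v=v_*$, $\theta_j=\lambda_j$ and $J(v)=q(B)$. By P1,
\[
q(\rho)=e^{-\rho}-\chi(\rho)r(\rho)\leq1-\frac{(\rho-\lambda_k)^ke^{-\lambda_k}}{(1+\rho)\,k!}<-1 .
\]
So Lemma \ref{lem:null} applies.

(c) Part (a) and Stirling's formula give $k_{\rm all}\leq(e+o(1))\rho$. For the lower bound we count distinct eigenvalues. The algebraic degree of $\cos(\pi/N)$ is half the Euler totient of $2N$, which exceeds $N^{3/4}$ for large $N$. Each $\cos(\pi n/N)$ is a rational polynomial of exact degree $n$ in $\cos(\pi/N)$. So the numbers $\cos(\pi n/N)$, $1\leq n\leq N^{3/4}$, are linearly independent over $\mathbb Q$. Since $\mu_n=2N^2(1-\cos(\pi n/N))$, distinct multisets of $d$ such indices give distinct eigenvalues. There are at least $cN^{9/4}$ of these eigenvalues, all of size $O(N^{3/2})$.

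Fix $0<\vartheta<1$ and take an even $k=\vartheta e\rho+O(1)$. Then $\lambda_k=O(N^{3/2})=o(k)$, and
\[
e^{-\lambda_k}(\rho-\lambda_k)^k/k!=\exp\big(k\log(1/\vartheta)+o(k)\big).
\]
For large $N$, part (b) gives $k_{\rm all}>k$. Finally let $\vartheta\to1$.
\end{proof}

\begin{rmk}
The same proof concerns differentiation through the Arnoldi process. In the setting of (c), let $k\sim\vartheta e\rho$. Then $\sup_{v\in\U}\|J(v)-e^{-B}\|$ tends to infinity if $0<\vartheta<1$, and to zero if $\vartheta>1$. The parity of $k$ plays no role in this statement. By contrast, the relative error $\sup_{v\neq0}E(v)/\|v\|$ tends to zero as soon as $k/\sqrt\rho\to\infty$.
\end{rmk}

\section{The test problem and two convergent variants}\label{sec:test}

\subsection{The test problem}

The experiments in \cite[Section 5.2]{AA} use $a=I$, $T=0.1$, $k=N$ and
\begin{equation}\label{eq:test}
w(x)=\prod_{j=1}^d\sin^2(2\pi x_j),\qquad f=-e^{-t}(w+\Delta w),\qquad\varphi=(e^{-T}-1)w .
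\end{equation}

\begin{cor}
Let $d\geq2$, $T>0$ and $c_0\geq1$, and let $g$ be given by \eqref{eq:data} and \eqref{eq:test}. For large $N$ and $4\leq k\leq c_0N$, the iteration \eqref{eq:iter} has no limit for almost every $\alpha_0$. For a suitable $C$, large $N$ and $k\geq CN\sqrt{\log N}$, it converges from $\alpha_0=0$.
\end{cor}

\begin{proof}
The negative second difference of $\psi(x)=\sin^2(2\pi x)$ is $\mu_4(\psi-\frac12)$. Its discrete sine coefficients therefore satisfy, for odd $n<N$,
\[
(\mu_n-\mu_4)\widehat\psi_n=-\frac{\mu_4}{\sqrt2\,N}\cot\frac{\pi n}{2N},
\]
and so $|\widehat\psi_n|\geq cN^{-4}$. The even coefficients vanish by symmetry. In the same way, $-\psi''=16\pi^2(\psi-\frac12)$ shows that no odd continuous coefficient vanishes. We also have $(\Delta w)_h=-\sigma A_hw_h$ with $\sigma=16\pi^2/\mu_4\geq1$. Hence $g=m(A_h)w_h$, where
\[
m(y)=(\sigma y-1)\frac{e^{-T}-e^{-Ty}}{y-1}+1-e^{-T}\geq1-e^{-T}\qquad(y>1).
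\]
Similarly $g_\infty=(I-e^{-TA})w$. So $g$ and $g_\infty$ have nonzero coefficients exactly at the indices with all entries odd. Lemma \ref{lem:gap} gives \eqref{eq:rich} and $\nu(g)\geq cN^{3/2}$, and Theorem \ref{thm:linear} proves the first claim.

The orbit of $0$ stays in the invariant subspace spanned by the vectors $\Pi_\lambda g$. For the restriction of $B$ to this subspace we have $\delta\geq cN^{-4d}$. Theorem \ref{thm:suff} proves the second claim.
\end{proof}

\begin{rmk}
This does not conflict with the errors reported in \cite{AA}. By P4, a non-convergent orbit still ends up within a multiple of the Arnoldi error of $v_*$. We give no lower bound for the amplitude of its oscillation. The statements for almost every $\alpha_0$ do not decide the behavior of a particular initial guess, and all results concern exact arithmetic.
\end{rmk}

\subsection{Two variants that converge for every rank}

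The first variant generates $Q$ once, from $g$, and keeps it fixed. The iteration is then affine with contraction factor at most $1-\kappa$. Its limit is $Q(I-e^{-H})^{-1}Q^*g$, which is the pure Arnoldi approximation of \cite[Section 4.2]{AA}.

The second variant is suitable when $\Phi$ is available only as a subroutine. It applies $\Phi$ to the increments, as in the Neumann series:
\[
\alpha_0=0,\quad w_0=g,\qquad\alpha_{n+1}=\alpha_n+w_n,\quad w_{n+1}=\Phi(w_n).
\]
With the exact exponential this is the shooting method. With $\Phi$, property P3 gives $\|w_n\|\leq(1-\kappa)^n\|g\|$ for every $k\geq1$. So $\alpha_n$ converges geometrically to a limit $\alpha$, and
\[
(I-e^{-B})\alpha-g=\sum_{n\geq0}\big(\Phi(w_n)-e^{-B}w_n\big),\qquad\|\alpha-v_*\|\leq\varepsilon_k\kappa^{-2}\|g\| .
\]
The cost per step and the error bound are the same as for \eqref{eq:iter}, and convergence places no restriction on the rank.

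\end{document}
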